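# Weight Decay Can Make Deep ReLU Training Chaotic at Every Small Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Unstable training is usually attributed to the sharpness reaching $2/\eta$, and weight decay is usually regarded as a remedy. We prove that weight decay can cause a different instability, which persists however small the step size $\eta$ is. We study bias-free ReLU networks with $L\ge4$ layers and square or logistic loss. The data are two balanced, positively correlated classes, either tight clusters or a high-dimensional Gaussian mixture, and the weight decay $\gamma$ is small enough for the network to fit them. Runs that come near a global minimizer keep bounded sharpness and nearly constant predictions. Nevertheless, for any widths of at least two and sufficiently weak class correlation, gradient descent and shuffled SGD are chaotic there. The top Lyapunov exponent is approximately $(L-3)\eta\gamma$ per step, and the activation patterns have positive entropy. For width two and any correlation, we find the exact weight decay at which a positive exponent of order $\eta$ appears. For logistic loss, this threshold is exponentially small in the depth.

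## 1 Introduction

The Edge of Stability (EoS) explains oscillations in training through curvature: gradient descent becomes unstable when the top Hessian eigenvalue reaches $2/\eta$ [2, 3]. Saether, Kolic, Poggio and Beneventano [1] asked whether weight decay stabilizes these dynamics, and found an anomaly. In ReLU MLPs with enough weight decay, the sharpness levels off far below $2/\eta-\gamma$, yet the loss keeps oscillating. Their smooth model produces the lower plateau, but with zero oscillation amplitude. This leaves a question:

> *Can training with weight decay be unstable when its sharpness is nowhere near the threshold?*

We show that it can be chaotic, even around global minimizers and with the product of step size and sharpness arbitrarily small. The instability comes from the *bottom* of the spectrum. Weight decay pushes the network onto ReLU kinks, and the kinks hold it at a point where the Hessian seen by backpropagation has, on average, a negative eigenvalue.

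The first three contributions below concern bias-free networks of depth $L\ge4$ on the two-class data of Assumption 1, trained with small steps from a point of low objective.

- **Chaos with a universal exponent.** At weak class correlation, infinitesimal perturbations grow at rate approximately $(L-3)\eta\gamma$. This limiting rate is the same for both losses, all widths and all batch sizes (Theorem 3.1).
- **An exact phase transition.** At width two, for any correlation, we give a necessary and sufficient condition on $\gamma$ for a positive exponent of order $\eta$ (Theorem 3.2).
- **Oscillation far below the threshold.** Sharpness stays bounded and predictions stay nearly constant. At weak correlation, full-batch runs never converge, and the objective increases on a fixed fraction of steps (Proposition 3.3).
- **A criterion for arbitrary data.** We give sufficient conditions for and against chaos in terms of a gate-averaged Hessian. They allow continua of minimizers and dead neurons (Theorem 4.1).

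## 2 Related Work

**Effects of Weight Decay.** In deep linear networks, weight decay is a Schatten quasi-norm penalty [4]. Jacot et al. [5] rewrite the regularized problem in terms of layerwise Gram matrices, and note that these interpolate geometrically in linear networks. We use both ideas. Binary neural collapse is optimal in deep unconstrained-feature models [6], while low-rank bias can destabilize collapse in multiclass models [7]. We need finer information than the shape of the minimizers, namely how often their gates open during training.

**Chaos in Training.** Chaos has been proved for step sizes that are large relative to the curvature or to the fine scale of the loss [8, 9]. Herrmann et al. [10] link local chaos to negative Hessian eigenvalues empirically, and Metz et al. [11] document exploding derivatives of unrolled dynamics. Expansion confined by a switch is the classical mechanism of chaotic sigma–delta modulators [12]. We know of no earlier proof of chaos at arbitrarily small steps around the global minimizers of a ReLU network with a smooth loss.

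**Nonsmooth Dynamics.** ReLU minima can be nondifferentiable [13], and products of regional Hessians omit the curvature at activation boundaries [14]. Our chain rule, finiteness of critical values and trapping argument follow Bolte and Pauwels [15] and Josz and Lai [16]. Invariant cones are a standard tool of hyperbolic dynamics.

## 3 Weight Decay Provably Creates Chaos

**Training.** The network has $k=L-1$ hidden layers of widths $d_1,\dots,d_k$:
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\max(z_\ell,0),\qquad f=W_Lh_k\in\mathbb R.$$
For labels $y_i=\pm1$ and $\gamma>0$, the objective is
$$F(\theta)=\frac1n\sum_{i=1}^n\varphi\big(y_if(x_i)\big)+\frac\gamma2\|\theta\|^2,\qquad \varphi(m)=\tfrac12(1-m)^2\ \text{ or }\ \log(1+e^{-m}).$$

A *gate pattern* $D$ assigns 0 (closed) or 1 (open) to each hidden neuron on each sample. Replacing each ReLU by multiplication with its gate gives a smooth objective $F_D$. At step $t$, the pattern $D_t$ opens exactly the positive preactivations, and $F_t$ denotes $F_{D_t}$ with the loss averaged over the current batch. Batches have equal size, and each epoch uses every sample once, in any order fixed in advance. Full-batch training is included. Set
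$$\theta_{t+1}=\theta_t-\eta\nabla F_t(\theta_t),\qquad J_{t+1}=\big(I-\eta\nabla^2F_t(\theta_t)\big)J_t,\qquad J_0=I.$$
Thus $J_t=\partial\theta_t/\partial\theta_0$ wherever the first $t$ patterns are locally constant in $\theta_0$, which is almost everywhere.

Our results tolerate perturbations of the data. Given reference inputs, a statement holds **for small steps** if there is $\eta_0>0$ such that it holds for all $0<\eta<\eta_0$, all batch orders, and all training inputs within distance $\eta_0$ of the reference inputs. Unless stated otherwise, $F$ is the reference objective.

**Definition.** Training is *chaotic on $B$ at rate $\lambda$, within $\varepsilon$*, if the following hold for small steps.

1. For every $\theta_0\in B$, all limit points of $t^{-1}\log\|J_t\|$ lie in $[(\lambda-\varepsilon)\eta,(\lambda+\varepsilon)\eta]$.
2. There is $C$ such that, for every $t$, the initial points in $B$ producing any given sequence $D_0,\dots,D_{t-1}$ have volume at most $Ce^{-(\lambda-\varepsilon)\eta t}$.

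Suppose $\varepsilon<\lambda$ and $\theta_0$ has a bounded density on $B$. By the second property, the first $t$ patterns have Shannon entropy at least $(\lambda-\varepsilon)\eta t-O(1)$, and almost surely the patterns never become periodic.

**Assumption 1.** We have $L\ge4$, all widths are at least two, and each class has $n/2$ samples. For some $0<\rho<1$ and $\rho\le\tau\le1$, the reference inputs satisfy
$$\langle x_i,x_j\rangle=\begin{cases}\tau+\frac n2(1-\tau)\mathbf 1_{i=j},&y_i=y_j,\\ \rho,&y_i\ne y_j.\end{cases}$$
Finally, $F_*:=\min F<1/16$, which holds for all small $\gamma$.

The class means $\bar x_\pm$ are then unit vectors with inner product $\rho$. The case $\tau=1$ describes two tight clusters. In the case $\tau=\rho$, the labels are unrelated to the geometry.

The initial set is $B=\{F\le c\}$. For $\tau=1$ we take $c=1/16$. For $\tau<1$, the level $c>F_*$ is a constant supplied by Lemma 4.2.

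The thresholds below do not depend on the input dimension $d$. Indeed, the part of $W_1$ orthogonal to the reference and perturbed inputs decouples and decays, so dimension $2n$ suffices. Now consider the Gaussian mixture
$$x_i\sim\mathcal N\Big(\mu_{y_i},\tfrac{n(1-\tau)}{2d}I_d\Big),\qquad \|\mu_\pm\|^2=\tau,\qquad\langle\mu_+,\mu_-\rangle=\rho.$$
Its Gram matrix converges to the one above as $d\to\infty$. By polar decomposition, the sample is then close to a reference dataset, so our results apply with probability tending to one.

**A Universal Exponent.**

**Theorem 3.1.** *Fix $L$, the widths, $n$, the loss, $\gamma$ and $\varepsilon>0$. There is $\rho_0>0$ such that, under Assumption 1 with $\rho<\rho_0$, training is chaotic on $B$ at rate $(L-3)\gamma$, within $\varepsilon$.*

**The Phase Transition.** Define
$$s=\tanh\frac{\operatorname{artanh}\rho}{L-1},\qquad \chi(m)=\frac{m\varphi''(m)}{|\varphi'(m)|}.$$
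Thus $\chi=m/(1-m)$ for square loss and $\chi=m/(1+e^{-m})$ for logistic loss. On the interval $\mathcal I=\{\varphi\le\frac18,\ \varphi'<0\}$ we have $\chi\ge1$, so $m|\varphi'(m)|$ is nonincreasing there. We will show that global minimizers have margin $m$ on every sample, where $m$ is the unique solution in $\mathcal I$ of
$$m^{1-2/L}|\varphi'(m)|=2\gamma\big[(1-\rho^2)(1-s^2)^{L-1}\big]^{-1/(2L)}.\tag{1}$$

**Theorem 3.2.** *Suppose Assumption 1 holds and all hidden widths equal two. If*
$$\chi(m)<\frac{L-3}{L-1}\cdot\frac{1+s}{s},\tag{2}$$
*then there is $\lambda>0$ such that training is chaotic on $B$ at rate $\lambda$, within every $\varepsilon>0$. If (2) fails, then for every $\varepsilon>0$ and for small steps, all runs from $B$ satisfy $\limsup t^{-1}\log\|J_t\|\le\varepsilon\eta$.*

The margin decreases with $\gamma$, and $\chi$ is increasing. Within Assumption 1, condition (2) therefore has the form $\gamma>\bar\gamma$. For square loss, $\bar\gamma\sim\rho/(2(L-3))$ as $\rho\to0$. For logistic loss, $\log(1/\bar\gamma)\sim L/\operatorname{artanh}\rho$ as $L\to\infty$.

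For example, logistic loss with $L=10$ and $\rho=1/2$ gives $\bar\gamma\approx5.2\times10^{-6}$. Every $\gamma\in[10^{-5},10^{-3}]$ then produces chaos.

**Oscillations Below the Threshold.**

**Proposition 3.3.** *Suppose Assumption 1 holds and let $\varepsilon>0$. There are $S,g_0,q_0>0$, independent of $\eta$, such that for small steps every run from $B$ has the following properties.*

1. *Its sharpness is at most $S$, and eventually all its margins are within $\varepsilon$ of $m$.*
2. *If training is full-batch and $ns/2\notin\mathbb Z$, its gradient norm is eventually at least $g_0$ at every step.*
3. *If training is full-batch and $d_kns\le1/2$, the objective being trained increases on a set of steps of lower density at least $q_0$.*

## 4 The Mechanism Is a Saddle Held by a Kink

### 4.1 Equilibria and the Averaged Hessian

This subsection allows any depth, widths and data. A pattern is *compatible* with $\theta$ if it opens all positive preactivations and closes all negative ones. An *equilibrium* is a point $\theta$ together with a law $\pi$ on compatible patterns such that $\mathbb E_\pi\nabla F_D(\theta)=0$. Its *averaged Hessian* is
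$$\bar H=\mathbb E_\pi\nabla^2F_D(\theta).$$
This matrix can be indefinite at a minimizer, since $F$ can grow linearly across a kink.

A *basin* is a set $B=\{\theta\in\Omega:F\le c\}$, where $\Omega$ is bounded and open, $F>c$ on $\partial\Omega$, and every equilibrium in $B$ has the value $\min_BF<c$. Let $\mathcal M$ be the set of minimizers in $B$.

**Theorem 4.1.** *Let $B$ be a basin.*

1. *Fix a neighborhood of $\mathcal M$. For small steps, every run from $B$ stays in $\Omega$, and stays in that neighborhood after $O(1/\eta)$ steps.*
2. *If $\bar H\succeq0$ at every equilibrium in $B$, then for every $\varepsilon>0$ and for small steps, all runs from $B$ satisfy $\limsup t^{-1}\log\|J_t\|\le\varepsilon\eta$.*
3. *Let $P(\theta)$ be a continuous field of nonzero orthogonal projectors near $\mathcal M$. Let $0\le\mu<\lambda$ and $0<\kappa\le(\lambda-\mu)/5$. Suppose that every equilibrium in $B$ satisfies*
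$$\|(\bar H+\lambda I)P\|\le\kappa,\qquad v^\top\bar Hv\ge-\mu\|v\|^2\quad(v\in\ker P).\tag{3}$$
*Then training is chaotic on $B$ at rate $\lambda$, within $3\kappa$.*

The proof is in Appendix A.

### 4.2 Open Layers and the Mixing Mode

To apply the criterion, we must control every equilibrium law at every minimizer. Put $H_\ell=(h_\ell(\bar x_+),h_\ell(\bar x_-))$ and $K_\ell=H_\ell^\top H_\ell$. Call a neuron *live* if its row of $H_\ell$ is nonzero, and *dead* otherwise.

**Lemma 4.2.** *Under Assumption 1, $B=\{F\le c\}$ is a basin for some $c>F_*$, and for $c=1/16$ if $\tau=1$. Every equilibrium in $B$ has the following properties.*

1. *We have $W_1x_i=W_1\bar x_{y_i}$, all margins equal $m$, and $K_\ell=b^{2\ell/k}K_0^{1-\ell/k}$ for some $b>0$.*
2. *Live neurons in layers $\ell<k$ are almost surely open on every sample.*
3. *Each live neuron in layer $k$ has positive preactivation on one class and zero preactivation on the other. Its probability of being open, averaged over the latter class, is $s$.*

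The proof is in Appendix B. The early layers are thus linear and gradually decorrelate the classes, while the last hidden layer rests on kinks.

The instability is easiest to see as $\rho\to0$, when each class uses its own path through the network. Let $u_\ell,v_\ell$ be the two cross-connections between these paths in layer $\ell\le k$. Since the early gates are open, a signal can leave its path in one layer and return in any later hidden layer. The resulting block of $\bar H$ is the quadratic form
$$\gamma\Big(\|u\|^2+\|v\|^2-2\sum_{\ell\ne\ell'}u_\ell v_{\ell'}\Big).\tag{4}$$
The direction $u=v=(1,\dots,1)$ has eigenvalue $(2-k)\gamma=-(L-3)\gamma$.

At positive $\rho$, the occasional opening of the last gates adds positive curvature. Condition (2) states when the negative term wins. Appendix C proves both theorems.

## 5 How Depth Enters

The mixing mode needs four layers. Chaos is already possible with three, while with two layers the nonzero neurons supply no negative curvature.

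**Proposition 5.1.**

1. *For $L=2$ and any data, $\bar H\succeq0$ at every equilibrium where no neuron has all its weights zero.*
2. *For $L=3$, width one, square loss and each $0<\gamma<1/8$, there is a two-point dataset with a strict local minimizer near which training is chaotic at a positive rate, within every $\varepsilon>0$.*

Both propositions are proved in Appendix D.

## 6 Implications

- **Low sharpness cannot certify stability.** This was argued empirically in [1]. In our setting, chaos persists while $\eta$ times the sharpness tends to zero.
- **Notions of stability separate.** The same runs have nearly constant predictions and exponentially growing derivatives with respect to initialization. This matters for methods that differentiate through training.
- **Weight decay can amplify perturbations.** The smooth model of [1] damps oscillations at rate $\gamma/2$ in the time $\eta t$. On the same time scale, the mixing mode grows at rate $(L-3)\gamma$.

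## 7 Limitations

**Data and architecture.** The main theorems concern two symmetric classes, small perturbations of them, and networks without biases. We do not claim that this mechanism causes the CIFAR-10 behavior reported in [1].

**Quantitative scope.** The constants $\rho_0$ and $\eta_0$ come from compactness and may depend on $n$ and the widths. The exact threshold is proved only at width two. Below it, we do not exclude positive exponents of size $o(\eta)$. The chaotic motion is confined to a shrinking neighborhood of the minimizers as $\eta_0\to0$.

## 8 Conclusion

Weight decay can hold a deep ReLU network near its global minimizers while making the training dynamics chaotic. For weakly correlated classes, the rate is determined by the depth and the product $\eta\gamma$. Lowering the step size slows this instability but does not remove it.

## Appendix A. Derivation of the Chaos Criterion

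Weight matrices and their perturbations carry the Frobenius norm. Operators on parameter space carry the operator norm.

### A.1 Setup and Limits of Runs

Two locally Lipschitz functions of one variable have the same derivative almost everywhere on the set where they agree. Also, $F=F_D$ wherever $D$ is compatible. Along any locally Lipschitz curve, for almost every $u$, we therefore have
$$\frac{d}{du}F(\theta(u))=\langle\nabla F_D(\theta(u)),\dot\theta(u)\rangle\quad\text{for every compatible }D.\tag{5}$$

The set of equilibrium points is definable in the o-minimal structure $\mathbb R_{\exp}$. It thus has finitely many components, each connected by continuous, piecewise $C^1$ paths [17]. Averaging (5) over an equilibrium law shows that $F$ is constant on these paths. Hence **equilibria have finitely many objective values**.

**Lemma A.1.** *Take a sequence of uniformly bounded pieces of runs, with $\eta\to0$, inputs tending to the reference inputs, and durations tending to $T$ in the time $u=\eta t$. Let $A_t$ be matrices with $\max_t\|A_t-\nabla^2F_t(\theta_t)\|\to0$. Along a subsequence, the iterates and the products of the $I-\eta A_t$ converge uniformly to Lipschitz curves $\theta(u)$ and $U(u)$. For almost every $u$,*
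$$\dot\theta=-\mathbb E_{\pi(u)}\nabla F_D(\theta),\qquad \dot U=-\mathbb E_{\pi(u)}\nabla^2F_D(\theta)\,U,\qquad \frac{d}{du}F(\theta)=-\|\dot\theta\|^2,$$
*where $\pi(u)$ is a law on patterns compatible with $\theta(u)$.*

*Proof.* Convergence follows from Arzelà–Ascoli. For a sample $i$ and a setting $E$ of its gates, consider the function of $u$ that equals $n/(\text{batch size})$ when $i$ is in the batch with gates $E$, and zero otherwise. These functions are bounded, so we may pass to weak-* limits $\pi_i(u,E)$. Their sum over $E$ has mean one on each epoch, so $\pi_i(u,\cdot)$ is a probability law.

If $E$ is incompatible with $\theta(u_0)$, some preactivation has strictly the wrong sign. Then $E$ is eventually unused near $u_0$. Thus $\pi(u)=\bigotimes_i\pi_i(u,\cdot)$ is supported on compatible patterns.

Each term of $F_D$ depends on the gates of only one sample. Passing to the limit in the summed recursions gives the first two equations. Equation (5) gives the third. ∎

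A limit curve starting at a minimizer must be constant. In particular, every minimizer is an equilibrium point.

### A.2 Trapping

Let $B_\epsilon=\{\theta\in B:F\le\min_BF+\epsilon\}$, where $0<\epsilon<c-\min_BF$. These compact sets decrease to $\mathcal M$. Put $M=\lceil1/\eta\rceil$.

Apply Lemma A.1 to runs from $B$ stopped on leaving $\Omega$. Their limit curves have nonincreasing objective, so they remain in $B$. For small steps, stopping therefore does not occur within any fixed time.

By compactness, $\|\mathbb E_\pi\nabla F_D\|$ is bounded away from zero over all compatible laws on $B\setminus B_{\epsilon/4}$. So there is an integer $T$ such that all limit curves from $B$ reach $B_{\epsilon/4}$ by time $T$. For small steps, it follows that:

- runs from $B$ are in $B_{\epsilon/2}$ after $TM$ steps;
- runs from $B_{\epsilon/2}$ remain in $B_\epsilon$ for $TM$ steps.

Iterating proves part 1 of Theorem 4.1.

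### A.3 Invariant Cones

A *block* consists of $M$ consecutive steps inside $B_\epsilon$. As $\epsilon,\eta_0\to0$, limit curves of blocks lie in $\mathcal M$. By Lemma A.1 they are constant, and $\pi(u)$ is an equilibrium law for almost every $u$.

If every $\bar H$ is positive semidefinite, then $\|U(1)\|\le1$. For small $\epsilon$ and $\eta_0$, all block Jacobians therefore have norm at most $e^\varepsilon$. This proves part 2.

Now assume (3), and let $\dot v=-\bar H(u)v$ at a fixed point of $\mathcal M$. Write $a=\|Pv\|$ and $b=\|v-Pv\|$. Then
$$\dot a\ge\lambda a-\kappa\|v\|,\qquad\dot b\le\mu b+\kappa a.$$
While $b\le1.1a$, these imply
$$\dot a\ge(\lambda-1.5\kappa)a,\qquad \frac{d}{du}\frac ba\le\kappa\Big(1-3\frac ba\Big).$$
So $U(1)$ maps the cone $\mathcal C(\theta)=\{b\le a\}$ into a uniformly narrower cone. Moreover,
$$-v^\top\bar Hv\le(\lambda+\kappa)a^2+2\kappa ab+\mu b^2\le(\lambda+2\kappa)\|v\|^2.$$

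Arguing by contradiction with Lemma A.1 and the continuity of $P$ now gives the following statement.

> **Block estimate.** There is $r>0$ such that the following holds for all small $\epsilon,\eta_0$. If $\|A_t-\nabla^2F_t(\theta_t)\|\le r$ on a block, the product of the $I-\eta A_t$ has norm at most $e^{\lambda+3\kappa}$. It maps the initial cone into the final cone, and on that cone it multiplies $\|Pv\|$ by at least $e^{\lambda-2\kappa}$.

The Jacobians of the initial transient and of an incomplete block are bounded and have bounded inverses. Taking $A_t=\nabla^2F_t(\theta_t)$ proves the first property of chaos.

### A.4 The Volume Bound

Choose $r_1$ so that each $\nabla^2F_t$ varies by at most $r$ over distance $r_1$ near $B$. Since limit blocks are constant, we may shrink $\epsilon,\eta_0$ until both $\theta$ and $P(\theta)$ change by at most $\omega$ during any block. Here $\omega$ can be as small as we wish.

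Consider two runs in $B_\epsilon$ with the same patterns for $j$ blocks. Their difference satisfies
$$v_{t+1}=(I-\eta A_t)v_t,\qquad A_t=\int_0^1\nabla^2F_t(\theta_t+\sigma v_t)\,d\sigma.$$
Suppose that at the start of a block $v$ is in the cone of the first run and $\|v\|\le r_1/2$. Then $\|v_t\|\le r_1$ throughout the block, so the block estimate applies. The initial and final values $a,a'$ of $\|Pv\|$ satisfy
$$e^{\lambda-2\kappa}a\le a'\le a+(2+r_1)\omega.$$
Hence $\|v\|\le\sqrt2a=O(\omega)$. For small $\omega$, the final difference again has norm at most $r_1/2$, and it lies in the cone. By induction, an initial difference satisfying these two conditions has norm at most $r_1e^{-(\lambda-2\kappa)j}$.

Cover $B_\epsilon$ by finitely many balls of diameter at most $r_1/2$, each admitting a direction that lies in the cone at all its points. On every line in that direction, the points of the ball whose runs stay in $B_\epsilon$ and share $j$ blocks of patterns have diameter at most $r_1e^{-(\lambda-2\kappa)j}$. By Fubini, their volume is $O(e^{-(\lambda-2\kappa)j})$.

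Finally, once the patterns are fixed, each of the first $TM$ steps multiplies distances by at least $1-O(\eta)$. The transient thus has a uniformly Lipschitz inverse, and pulling back changes the volume bound only by a constant. This completes the proof of Theorem 4.1. ∎

## Appendix B. Classification of Equilibria and Proof of Lemma 4.2

### B.1 Reduction to Two Points

Write $x_i=\bar x_{y_i}+\zeta_i$, and let $\Pi_0$ project onto the span of $\bar x_\pm$. The Gram matrix shows that the $\zeta_i$ sum to zero in each class, that $\Pi_0\zeta_i=0$, and that
$$\frac2n\sum_i\zeta_i\zeta_i^\top\preceq(1-\tau)(I-\Pi_0).$$

Let $F^{(2)}$ be the objective on the two points $\bar x_\pm$. For $y_i=1$ and $y_j=-1$, define $\theta^{ij}$ by replacing $W_1$ with the least-norm matrix that sends $\bar x_+,\bar x_-$ to $W_1x_i,W_1x_j$. Its squared norm is
$$\frac{\|W_1x_i\|^2+\|W_1x_j\|^2-2\rho\langle W_1x_i,W_1x_j\rangle}{1-\rho^2}.$$
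Averaging over pairs gives
$$F(\theta)\ge\operatorname{avg}_{i,j}F^{(2)}(\theta^{ij})+\frac\gamma2\cdot\frac{\tau-\rho^2}{1-\rho^2}\|W_1(I-\Pi_0)\|^2.$$
Also, $F=F^{(2)}$ when $W_1=W_1\Pi_0$, which holds at minimizers of $F^{(2)}$. Since $\tau>\rho^2$, the two minima agree, and every minimizer of $F$ has $W_1=W_1\Pi_0$.

For $\tau<1$, choose $c\in(F_*,1/16]$ below every other equilibrium value, using Appendix A.1. Then $B$ is a basin. For $\tau=1$, every equilibrium has $W_1=W_1\Pi_0$ directly.

In both cases, take an equilibrium in $B$, average its gate laws within each class, and multiply the equation for $W_1$ by $\Pi_0$. The result is an equilibrium of $F^{(2)}$. It remains to classify those with value at most $1/16$.

### B.2 Analysis of the Two-Point Problem

Both margins $m_\pm$ satisfy $\varphi(m_\pm)\le1/8$, so $f(\bar x_+)>0>f(\bar x_-)$. Each $K_\ell$ has nonnegative entries. It is also invertible, since linearly dependent nonnegative features cannot give outputs of opposite signs.

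For $i=\pm$, set $r_i=-y_i\varphi'(m_i)/(2\gamma)$. Define the random backpropagated vectors
$$\delta_{L,i}=r_i,\qquad g_{\ell,i}=W_{\ell+1}^\top\delta_{\ell+1,i},\qquad\delta_{\ell,i}=D_{\ell,i}g_{\ell,i},$$
where $D_{\ell,i}$ is the diagonal matrix of gates. Let $\Delta_\ell$ have columns $\mathbb E\delta_{\ell,\pm}$, and let $Z_\ell=W_\ell H_{\ell-1}$. The equilibrium equations give
$$W_\ell=\Delta_\ell H_{\ell-1}^\top,\qquad Z_\ell=\Delta_\ell K_{\ell-1}.\tag{6}$$
Identify a hidden neuron with its row $z\in\mathbb R^2$ of $Z_\ell$. Its row of $\Delta_\ell$ is $\bar\delta=K_{\ell-1}^{-1}z$.

**Step 1: preactivations are nonnegative.** If $z_-<0$, then $\bar\delta_-=0$, so $z$ is $\bar\delta_+$ times the first column of $K_{\ell-1}$. This forces $\bar\delta_+<0$ and $z_+<0$. But $z_+<0$ implies $\bar\delta_+=0$, a contradiction. The other class is symmetric. Thus
$$H_\ell=Z_\ell,\qquad W_\ell=H_\ell K_{\ell-1}^{-1}H_{\ell-1}^\top\qquad(\ell\le k).\tag{7}$$
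By (6) and (7), dead neurons have zero incoming and outgoing weights.

**Step 2: a dichotomy.** Put $N_\ell=\Delta_{\ell+1}^\top\Delta_{\ell+1}-K_{\ell-1}^{-1}$. By (6), a neuron $z$ with gates $D_i$ and backpropagated entries $g_i$ satisfies
$$(N_\ell z)_i=\mathbb E[(1-D_i)g_i].\tag{8}$$
This vanishes when $z_i>0$, so $z^\top N_\ell z=0$ for every neuron.

If $K_\ell$ is not diagonal, some neuron is positive on both points and lies in $\ker N_\ell$. A second neuron completes it to a basis, in which the symmetric form $N_\ell$ vanishes. Hence *either $K_\ell$ is diagonal or $N_\ell=0$*.

**Step 3: the last hidden layer.** The matrix $N_k=rr^\top-K_{k-1}^{-1}$ is nonzero by rank. So $K_k=\operatorname{diag}(b_+^2,b_-^2)$ with $b_\pm>0$, and each live neuron belongs to one class. The outputs are $K_kr$, so $r_+>0>r_-$.

Apply (8) to a neuron on its own class. This gives $(K_{k-1}^{-1})_{ii}=r_i^2$. On the other class, (8) shows that its gate is open with probability
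$$s'=\frac{(K_{k-1}^{-1})_{+-}}{r_+r_-}=\frac{(K_{k-1})_{+-}}{\sqrt{(K_{k-1})_{++}(K_{k-1})_{--}}}.$$

**Step 4: $s'>0$.** Suppose $s'=0$. Then, for $\ell=k-1$, both $K_\ell$ and $K_{\ell+1}$ are diagonal, and $\delta_{\ell+1,i}$ is almost surely supported on neurons of class $i$.

Whenever this holds, (7) shows that $W_{\ell+1}$ connects only neurons of the same class. So $\delta_{\ell,i}$ is also supported on class $i$, and $\bar\delta=K_{\ell-1}^{-1}z$ forces $K_{\ell-1}$ to be diagonal. Descending to $K_0$ contradicts $\rho>0$.

**Step 5: the Gram matrices.** The matrix $A=K_k^{-1/2}K_{k-1}K_k^{-1/2}$ now has positive entries. For $\ell<k$, the equation $N_\ell=0$ means $K_{\ell-1}=K_\ell K_{\ell+1}^{-1}K_\ell$. Powers of $A$ have positive entries, so Step 2 and downward induction give
$$K_\ell=K_k^{1/2}A^{k-\ell}K_k^{1/2}\quad(0\le\ell\le k),\qquad N_\ell=0\quad(1\le\ell<k).$$

**Step 6: the earlier gates are open.** Use downward induction on $\ell<k$. By symmetry, it suffices to consider a neuron $z=(z_+,0)$ with $z_+>0$. The live gates strictly between layers $\ell$ and $k$ are open, and (7) gives $W_k\cdots W_{\ell+1}=H_kK_\ell^{-1}H_\ell^\top$. Therefore
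$$g_-=z_+\Big[(K_\ell^{-1})_{++}\,r_+r_-\|D_{k,-}h_k(\bar x_+)\|^2+(K_\ell^{-1})_{+-}\,r_-^2b_-^2\Big].$$
The first term is nonpositive and the second is negative. Since $N_\ell=0$, equation (8) forces $D_-=1$ almost surely.

**Step 7: the scales.** Put $Y=K_k^{1/2}K_0^{-1}K_k^{1/2}$ and $Q=A^{-1}=Y^{1/k}$. Step 3 gives $r_i^2=Q_{ii}/b_i^2$, and hence
$$m_i=b_i\sqrt{Q_{ii}},\qquad m_i|\varphi'(m_i)|=2\gamma Q_{ii},\qquad m_i\in\mathcal I.$$
Since $Y$ is $2\times2$, we have $Q=c_0I+c_1Y$ with $c_1>0$. If $b_+>b_-$, then $Q_{++}>Q_{--}$ and $m_+>m_-$. This contradicts the monotonicity of $m|\varphi'(m)|$ on $\mathcal I$. By symmetry, $b_+=b_-=:b$.

Step 5 now gives the stated formula for $K_\ell$, and therefore $s'=s$. With $a^2=Q_{ii}$,
$$m=ab,\qquad m|\varphi'(m)|=2\gamma a^2,\qquad\Big(\frac{b^2}{1\pm\rho}\Big)^{1/k}=a^2(1\mp s),\qquad W_L=\frac ab(1,-1)H_k^\top.\tag{9}$$
Eliminating $a$ and $b$ gives (1), whose left side is strictly decreasing on $\mathcal I$. Each layer has squared norm $2a^2$, so all these equilibria have the same value $\varphi(m)+\gamma La^2$. In particular, $\{F\le1/16\}$ is a basin when $\tau=1$. ∎

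## Appendix C. The Averaged Hessian and the Main Theorems

### C.1 Proof of Theorem 3.1

Near $\mathcal M$, let $p_\ell^\pm=h_\ell(\bar x_\pm)/\|h_\ell(\bar x_\pm)\|$ for $0\le\ell\le k$, and set $p_L^\pm=\pm1$. Let $P(\theta)$ project onto the direction
$$\xi_\ell=p_\ell^+(p_{\ell-1}^-)^\top+p_\ell^-(p_{\ell-1}^+)^\top\quad(\ell\le k),\qquad\xi_L=0.$$
We claim that, for any fixed $0<\kappa\le\gamma/10$ and all small $\rho$, condition (3) holds with $\lambda=(L-3)\gamma$ and $\mu=\gamma/2$. Theorem 4.1 then finishes the proof.

By compactness, it suffices to consider a convergent sequence of datasets and equilibria with $\rho\to0$, and to show that its limit satisfies
$$\bar H\xi=-(L-3)\gamma\,\xi,\qquad \bar H\succeq-(\sqrt2-1)\gamma\ \text{ on }\xi^\perp.\tag{10}$$

**The limit.** By Lemma 4.2, (7) and (9), the vectors $p_\ell^\pm$ are orthonormal for $\ell\le k$, and
$$W_\ell=a\sum_\pm p_\ell^\pm(p_{\ell-1}^\pm)^\top,\qquad m=a^L,\qquad|\varphi'(m)|a^{L-2}=2\gamma.$$
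Almost surely, the gates in layers $\ell<k$ fix both $p_\ell^\pm$. Since $s\to0$, the gates in layer $k$ fix the vector of the sample's own class and annihilate the other. We make no assumption about the gates of dead neurons.

**Coordinates.** Let $\Pi_\ell$ project onto the span of $p_\ell^\pm$, with $\Pi_L=1$, and write $\Pi_\ell^\perp=I-\Pi_\ell$. A perturbation $V$ splits orthogonally into the remainder $V_\ell'=V_\ell-\Pi_\ell V_\ell\Pi_{\ell-1}$ and the coordinates
$$\alpha_\ell^\pm=(p_\ell^\pm)^\top V_\ell p_{\ell-1}^\pm\quad(\ell\le L),$$
$$u_\ell=(p_\ell^+)^\top V_\ell p_{\ell-1}^-,\qquad v_\ell=(p_\ell^-)^\top V_\ell p_{\ell-1}^+\quad(\ell\le k).$$

**Expansion.** For a sample $i$ in class $\pm$, the first-order change of its margin is
$$a^{L-1}\Big(\sum_\ell\alpha_\ell^\pm+(p_1^\pm)^\top V_1\zeta_i\Big).$$
Each second-order term perturbs two layers and carries the factor $a^{L-2}$. Between those layers, the signal follows its own path, the other path, or the orthogonal complement. The other path is blocked at hidden layer $k$. The complement contributes only when the two layers are adjacent, since every unperturbed weight matrix annihilates it.

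Terms linear in $\zeta_i$ with class-constant coefficients sum to zero. Collecting the other terms gives
$$\begin{aligned}\frac{V^\top\bar HV}{\gamma}={}&\sum_\pm\Big[2\|\alpha^\pm\|^2+(\chi-1)\Big(\sum_\ell\alpha_\ell^\pm\Big)^2\Big]\\&+\Big[\|u+v\|^2-2\Big(\sum_\ell u_\ell\Big)\Big(\sum_\ell v_\ell\Big)\Big]\\&+\Big[\|V'\|^2+\frac{2\chi}n\sum_i\big((p_1^{y_i})^\top V_1\zeta_i\big)^2-2\sum_{\ell=1}^k\sum_\pm\langle R_\ell^\pm,T_\ell^\pm\rangle\Big],\end{aligned}$$
where $\chi=\chi(m)$ and
$$R_\ell^\pm=\Pi_\ell^\perp V_{\ell+1}^\top p_{\ell+1}^\pm,\qquad T_\ell^\pm=\operatorname{avg}_{y_i=\pm1}(\mathbb ED_{\ell,i})\,\Pi_\ell^\perp V_\ell\hat h_{\ell-1,i}.$$
Here $\hat h_{0,i}=x_i$, and $\hat h_{\ell,i}=p_\ell^{y_i}$ for $\ell\ge1$. The three lines involve separate coordinates.

**The first line** is nonnegative because $\chi\ge1$.

**The second line** is (4) divided by $\gamma$. In the coordinates $e=(u+v)/\sqrt2$ and $o=(u-v)/\sqrt2$, it equals
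$$2\|e\|^2-\Big(\sum_\ell e_\ell\Big)^2+\Big(\sum_\ell o_\ell\Big)^2.$$
Its eigenvalue along $\xi$ is $2-k$, and its other eigenvalues are nonnegative.

**The third line** depends only on $V'$. We have
$$\sum_\pm\|R_\ell^\pm\|^2\le2\|\Pi_{\ell+1}V_{\ell+1}\Pi_\ell^\perp\|^2,\qquad\sum_\pm\|T_\ell^\pm\|^2\le\|\Pi_\ell^\perp V_\ell\|^2.$$
The factor 2 is needed only at the output layer. The second bound is immediate for $\ell\ge2$. For $\ell=1$, coordinate $j$ of $T_1^\pm$ pairs row $j$ of $\Pi_1^\perp V_1$ with $\operatorname{avg}_{y_i=\pm1}(\mathbb ED_{1,i})_{jj}x_i$. These two vectors are orthogonal because $\rho=0$. Their norms are at most $\|\bar x_\pm\|=1$, because within-class inner products are nonnegative. Bessel's inequality gives the bound.

The matrices on the right sides are mutually orthogonal blocks of $V'$. By Cauchy–Schwarz, the third line is at least $(1-\sqrt2)\|V'\|^2$. This proves (10). ∎

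### C.2 Proof of Theorem 3.2

**The averaged Hessian is determined by $\theta$.** At width two all neurons are live, and each sample has just one undetermined gate.

Suppose $\tau<1$. Applying the equilibrium equation for $W_1$ to the $\zeta_j$ shows that $\mathbb E\delta_{1,j}$ is constant in each class. Since $W_2,\dots,W_k$ are invertible, every undetermined gate is open with probability exactly $s$. If $\tau=1$, only the class average of this probability matters.

The Hessian terms coupling $W_1(I-\Pi_0)$ to the other coordinates are linear in $\zeta_i$ with class-constant coefficients, so they vanish. The block of $W_1(I-\Pi_0)$ is positive definite, because $F_D$ is strongly convex in $W_1$. It therefore suffices to study the two-point problem.

Order the last hidden neurons by class. Write $W_L=(a_1,-a_2)$ and $Z=W_k\cdots W_1H_0$. With $E\sim\operatorname{Bernoulli}(s)$, the averaged objective is
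$$\bar F=\tfrac12\mathbb E\varphi(a_1Z_{11}-Ea_2Z_{21})+\tfrac12\mathbb E\varphi(a_2Z_{22}-Ea_1Z_{12})+\tfrac\gamma2\|\theta\|^2.$$
By Lemma 4.2 and (7), the minimizers differ by orthogonal changes of basis in the layers $\ell<k$. These are isometries preserving $\bar F$. Hence $\nabla^2\bar F$ has the same spectrum at all minimizers.

If its least eigenvalue is $-\lambda<0$, the corresponding spectral projector extends continuously near $\mathcal M$. It satisfies (3) for some $\mu<\lambda$ and every small $\kappa$. Otherwise, part 2 of Theorem 4.1 applies. It remains to determine the sign.

**Reduction to six variables.** Among products of $k$ matrices of sufficient width equal to a given matrix with singular values $\sigma_j$, the least sum of squared Frobenius norms is $k\sum_j\sigma_j^{2/k}$ [4]. Thus
$$\sum_{\ell\le k}\|W_\ell\|^2\ge k\operatorname{tr}\big[(ZK_0^{-1}Z^\top)^{1/k}\big].\tag{11}$$
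For invertible $Z$, put $\Sigma=(ZK_0^{-1}Z^\top)^{1/2}$. Equality holds for the smooth choice
$$W_1=\Sigma^{1/k-1}ZK_0^{-1}H_0^\top,\qquad W_2=\dots=W_k=\Sigma^{1/k}.$$
At $Z=bI$, this choice has the Gram matrices of Lemma 4.2. After fixed changes of basis, it passes through any given minimizer.

Let $\Psi(Z,a_1,a_2)$ be $\bar F$ with the left side of (11) replaced by the right side. Then $\bar F\ge\Psi$, with equality along this smooth choice. So $(bI,a,a)$ is a critical point of $\Psi$, and $\nabla^2\bar F\succeq0$ if and only if $\nabla^2\Psi\succeq0$ there.

Exchanging the two classes and the two neurons preserves $\Psi$. Its Hessian therefore splits into an even and an odd block, each of dimension three. We compute both, divided by $\gamma a^2=m|\varphi'(m)|/2$.

**The even block.** Take $a_1=a_2=ae^t$. Let $Z$ have eigenvalues $be^{p-t}$ and $be^{q-t}$ on $(1,1)$ and $(1,-1)$. Both margins equal $\frac m2[(1-E)e^p+(1+E)e^q]$. By (9), the normalized penalty is
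$$e^{2t}+\tfrac k2\big[(1-s)e^{2(p-t)/k}+(1+s)e^{2(q-t)/k}\big].$$
With $v=(q-p)/2$ and $u=(p+q)/2+sv$, the second variation is
$$2(\chi-1)u^2+4t^2+\tfrac4k(u-t)^2+2(1-s)\Big[\chi s-(1+s)\Big(1-\tfrac2k\Big)\Big]v^2.$$
Since $\chi\ge1$, this has a negative direction exactly when (2) holds.

**The odd block.** Take $a_1=ae^t$, $a_2=ae^{-t}$ and
$$Z=b\begin{pmatrix}\cos\psi&-\sin\psi\\ \sin\psi&\cos\psi\end{pmatrix}\begin{pmatrix}e^p&0\\0&e^{-p}\end{pmatrix}.$$
The first margin is $m(e^{p+t}\cos\psi-Ee^{p-t}\sin\psi)$. The second is obtained by negating $p,t,\psi$. The normalized penalty is
$$\cosh2t+k\frac{\cosh(\vartheta/k)}{\cosh(\vartheta_0/k)},\qquad\vartheta_0=\operatorname{artanh}\rho,\qquad\cosh\vartheta=\cosh\vartheta_0\cosh2p.$$
With $u=p+t-s\psi$, the second variation is
$$2(\chi-1)u^2+2\big[\chi s(1-s)+1-s^2\big]\psi^2+4(t-s\psi)^2+\frac{4s}\rho p^2\ge0.$$
So $\bar H$ has a negative eigenvalue if and only if (2) holds. ∎

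## Appendix D. Proofs of the Propositions

### D.1 Proof of Proposition 3.3

Part 1 follows from trapping and Lemma 4.2.

For part 2, consider a live neuron in layer $k$. Under every equilibrium law, its expected number of open gates on the other class is $ns/2$. If this is not an integer, no equilibrium law is a point mass. So $\nabla F_D\ne0$ on $\mathcal M$ for every compatible $D$. Compatibility is a closed condition, and compactness gives a lower bound $g_0$ near $\mathcal M$ and for nearby inputs.

For part 3, note that $0<ns/2<1$, so part 2 applies. Take a convergent sequence of blocks with $\epsilon,\eta_0\to0$, and define live neurons at the limit point. Call a pattern *nominal* if live gates are open in layers $\ell<k$, and open only on their own class in layer $k$.

By Lemma 4.2, the limiting frequency of other patterns is at most $d_kns/2\le1/4$. Eventually, at least a third of the steps therefore have both $D_t$ and $D_{t+1}$ nominal.

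At such a step, only gates of neurons dead at the limit can switch. A switching preactivation is $O(\eta)$, and its outgoing weights are $o(1)$. Switching thus changes the objective by $o(\eta)$. The total change during the step is
$$-\eta\|\nabla F_t(\theta_t)\|^2+o(\eta)\le-\eta g_0^2/2.$$

These steps decrease the objective by at least $g_0^2/6$ per block. The net change over a block is $o(1)$, and no step changes the objective by more than $C\eta$. So increases occupy a fraction at least $g_0^2/(6C)-o(1)$ of the block. By compactness, $q_0=g_0^2/(7C)$ works for all blocks once $\epsilon,\eta_0$ are small. ∎

### D.2 Proof of Proposition 5.1

**Part 1.** Write $f=\sum_ja_j\max(\langle w_j,x\rangle,0)$, and put
$$c_j=-\frac1n\sum_iy_i\varphi'\big(y_if(x_i)\big)(\mathbb ED_{ij})x_i.$$
The equilibrium equations are $\gamma w_j=a_jc_j$ and $\gamma a_j=\langle w_j,c_j\rangle$. For a nonzero neuron, they imply $\|c_j\|=\gamma$. On a perturbation $(\dot a,\dot w)$, the averaged Hessian is a nonnegative Gauss–Newton term plus
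$$\sum_j\big[\gamma\dot a_j^2+\gamma\|\dot w_j\|^2-2\dot a_j\langle c_j,\dot w_j\rangle\big]\ge0.$$

**Part 2.** Choose $\beta>1/2$ with $\beta(1-\beta)=2\gamma$. Take $x_1=\beta(1,4)$ and $x_2=(0,1)$, with labels $1$ and $-1$. Write $W_1=(u_1,u_2)$ and $\theta=(u_1,u_2,W_2,W_3)$. Near $\theta^*=(1,0,1,1)$, we have $F=\max(\Phi_0,\Phi_1)$, where
$$\Phi_E=\tfrac14\big(1-\beta W_2W_3(u_1+4u_2)\big)^2+\tfrac14(1+EW_2W_3u_2)^2+\tfrac\gamma2\|\theta\|^2.$$
Here $E$ is the product of the two gates on $x_2$.

Since $\nabla\Phi_E(\theta^*)=(0,E/2-4\gamma,0,0)$, equilibrium means $\Pr(E=1)=8\gamma$. Thus $\bar H$ is the Hessian of $\bar\Phi=(1-8\gamma)\Phi_0+8\gamma\Phi_1$. On directions $v$ with no $u_2$ component, its quadratic form is
$$2\gamma\|v\|^2+(\beta^2/2-\gamma)\Big(\sum_jv_j\Big)^2,$$
which is positive definite. Also, $F\ge\bar\Phi+c_1|u_2|$ near $\theta^*$ for some $c_1>0$. Hence $\theta^*$ is a strict local minimizer. By Appendix A.1, it has a basin with $\mathcal M=\{\theta^*\}$.

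For $v=(1,-\frac34,1,1)$, the three terms of $\bar\Phi$ give
$$v^\top\bar Hv=6\gamma-\tfrac{39}4\gamma+\tfrac{57}{16}\gamma=-\tfrac3{16}\gamma<0.$$
Apply part 3 of Theorem 4.1 with the constant projector onto the lowest eigenspace of $\bar H$. ∎
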